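# Differentially Private Resource Allocation with Hidden Demands: Exponentially Small Error and Its Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private algorithms for distributed resource allocation typically end at a fixed distance from the optimum and violate the supply-demand balance. Their analyses give the eavesdropper every local demand. We study the case in which each demand is random and observed only by its own agent, while all messages remain public. For $N$ agents with smooth, strongly convex costs of condition number $\kappa$, we give a constant-step algorithm over directed networks that balances supply and demand exactly. Once the privacy budget exceeds an explicit threshold, its error is $\exp(-\Omega(N/\ln N))$ under pure differential privacy and $\exp(-\Omega(N))$ under concentrated differential privacy. We also prove a converse for all interactive algorithms, including those that run forever. In fixed dimension, for concentrated budgets $\rho$ between twice the threshold and one, the optimal error is $\exp(-\Theta(\rho N/(\kappa-1)^2))$. In particular, a large network cannot reach the exact optimum at a fixed budget.

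## 1 Introduction

In distributed resource allocation (DRA), agents minimize the sum of their costs while their total supply meets their total demand. Economic dispatch is the standard example. Dual gradient tracking solves this problem over directed networks (Zhang et al., 2020), but its messages expose the cost functions.

Several algorithms protect the costs through differential privacy (DP). Ding et al. (2021) and Wu et al. (2022) use constant step sizes on undirected networks and hide a translation of one cost. Huo et al. (2025) treat directed networks and hide any bounded change of one gradient, using summable step sizes. The error guarantees of these methods do not improve with the size of the network, and their limits violate the balance constraint. Huo et al. leave open the constraint violation, the step size restriction and the privacy-accuracy trade-off.

Distributed optimization has a similar trade-off (Xie et al., 2025; Maithripala et al., 2026). Wang and Nedić (2024) obtain exact convergence by requiring adjacent gradients to agree near the optimum. Nozari et al. (2018) and Huang et al. (2024) prove impossibility results for particular families of noisy iterations.

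Our starting point is a feature of the model of Huo et al. The demand $d_i$ is introduced there as private local data, and it enters the algorithm only through the mismatch between local supply and $d_i$. The privacy analysis nevertheless gives $d_i$ to the attacker. If the attacker is uncertain about $d_i$, the demand masks the supply at no cost in accuracy. However, one demand can mask only one point of a supply curve, whereas a price search visits many. We determine how much accuracy this single mask permits. Table 1 compares the results.

**Table 1.** Differentially private DRA algorithms at a fixed privacy budget.

| | Topology | Adjacency | Attacker knows the target's demand | Exact balance | Error guarantee |
|---|---|---|---|---|---|
| Ding et al.; Wu et al. | Undirected | Translation | Yes | No | Does not decay in $N$ |
| Huo et al. | Directed | Bounded gradient change | Yes | No | Does not decay in $N$ |
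| This work, pure DP | Directed | Bounded gradient change | No | Yes | $e^{-\Omega(N/\ln N)}$ |
| This work, concentrated DP | Directed | Bounded gradient change | No | Yes | $e^{-\Theta(N)}$, optimal |

The contributions are as follows.

1. We give an exactly balanced algorithm with a constant step size (**Algorithm 1**). Its error is exponentially small (**Theorem 1**), and its entire transcript is private (**Theorem 2**).
2. We prove that no private algorithm has error below $\exp(-C\rho N/(\kappa-1)^2)$, whatever its messages, noise and number of rounds (**Theorem 3**). This determines the order of the optimal exponent under concentrated DP, and determines it within a factor $\ln N$ under pure DP (**Corollary 2**).
3. We show that the budget threshold required for pure DP cannot be lowered (**Theorem 4**).

Treating randomness in the data as a source of privacy follows Bhaskar et al. (2011) and Kifer and Machanavajjhala (2014). Noise that is gradually withdrawn appears in Mo and Murray (2017) and Whitehouse et al. (2022). Our stopping rules are related to individual privacy filters (Feldman and Zrnic, 2021) and to the conversion to pure local privacy in Bun et al. (2018). The converse starts from the conditional independence of inputs given a transcript, as in McGregor et al. (2010). It is a privacy counterpart of the finding of Saari and Simon (1978) that price mechanisms need information about slopes.

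Section 2 states the problem and Section 3 develops the algorithm. Sections 4 and 5 analyze convergence and privacy, Section 6 proves the converses, and Section 7 concludes.

*Notations.* The Euclidean norm is $\|\cdot\|$ and the imaginary unit is $\imath$. Asymptotic notation refers to $N\to\infty$ with all other problem parameters fixed. It is uniform over agents and costs.

## 2 Preliminaries and Problem Statement

### 2.1 Resource Allocation over Networks

The agents seek the solution $\mathbf w^*$ of

$$\min_{w_1,\dots,w_N\in\mathbb R^m}\ \sum_{i=1}^N F_i(w_i)\qquad\text{s.t.}\quad \sum_{i=1}^N w_i=\sum_{i=1}^N d_i. \tag{1}$$

**Assumption 1.** Each $F_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$.

**Assumption 2.** The demands are independent, and only agent $i$ observes $d_i$. They have a common positive density $\pi$ with finite fourth moment and

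$$|\ln\pi(x)-\ln\pi(x')|\le\|x-x'\|/\theta .$$

Laplace and logistic demands are examples. The target $\mathbf w^*$ is the optimum for the realized demands. Huo et al. allow local constraints and do not assume smoothness; Remark 2 discusses that setting.

### 2.2 Dual Problem

At price $p$, agent $i$ supplies $s_i(p)=\arg\min_w\{F_i(w)-p^Tw\}=\nabla F_i^*(p)$. The dual objective is $f(p)=\sum_i(F_i^*(p)-p^Td_i)$, with minimum $f^*$. Put

$$a=\tfrac12\big(\tfrac1\mu+\tfrac1L\big),\qquad b=\tfrac12\big(\tfrac1\mu-\tfrac1L\big).$$

**Lemma 1.** *The function $f$ is $(N/L)$-strongly convex and $(N/\mu)$-smooth. Moreover,*

$$\|s_i(p)-s_i(p')-a(p-p')\|\le b\|p-p'\|,\qquad \sum_i\|s_i(p)-w_i^*\|^2\le\tfrac2\mu\,(f(p)-f^*). \tag{2}$$

*If $\sup_w\|\nabla F_i(w)-\nabla F_i'(w)\|\le\delta$, then $\sup_p\|s_i(p)-s_i'(p)\|\le\delta/\mu$.*

**Proof.** See Appendix A.1. ∎

### 2.3 Communication Networks and Information Flows

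**Assumption 3.** The directed communication graph is strongly connected.

The union of the push and pull graphs of Huo et al. has this property. It lets all agents obtain the exact sum of one vector per agent, by adding along an in-tree and broadcasting along an out-tree. The root needs no trust, since it handles only public messages.

The lower bounds cover the following class of algorithms.

- The *private data* of agent $j$ are $d_j$ and a random seed. All demands and seeds are independent.
- At each step $t=1,2,\dots$, one agent speaks. The speaker is determined by the earlier messages.
- A message is a measurable function of the speaker's cost, its private data and the earlier messages. Seeds and messages lie in standard Borel spaces.
- The output $w_j$ is a measurable function of $F_j$, the private data of $j$, and the whole, possibly infinite, transcript.

A synchronous iteration on any graph fits this model when the agents speak in turn and output their limits.

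### 2.4 Differential Privacy

The eavesdropper sees the whole transcript. We use the adjacency relation of Huo et al.

**Definition 1.** Two problems satisfying Assumption 1 are *$\delta$-adjacent* if they differ in one cost only and $\sup_w\|\nabla F_i(w)-\nabla F_i'(w)\|\le\delta$.

**Definition 2.** Let $P,P'$ be the laws of the transcript for two $\delta$-adjacent problems, with probability taken over seeds *and demands*. An algorithm is *$\epsilon$-DP* if always $P\le e^\epsilon P'$. It is *$\rho$-zCDP* (zero-concentrated DP) if the Rényi divergences always satisfy $D_\lambda(P\|P')\le\lambda\rho$ for all $\lambda>1$.

An $\epsilon$-DP algorithm is $(\epsilon^2/2)$-zCDP, and zCDP parameters add under adaptive composition (Bun and Steinke, 2016).

**Remark 1.** Averaging over demands makes Definition 2 weaker than the definition of Huo et al. Our upper bounds average only over the demand of the protected agent, so the attacker may know all data of all other agents. The protected secret is the cost. The net injection $w_i-d_i$ is revealed, as exact balance makes it computable by the other agents.

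### 2.5 Problem Formulation

An algorithm has *accuracy* $\mathcal E$ if

$$\mathbb P(\|\mathbf w-\mathbf w^*\|>\mathcal E)\le N^{-2}$$

for every problem with $\max_i\|s_i(0)\|\le N$. This last condition only limits the initial error. The algorithm is *exactly balanced* if $\sum_iw_i=\sum_id_i$ almost surely. We seek the best accuracy at a given privacy budget. The relevant threshold will be

$$\epsilon_0=\frac{\delta}{\mu\theta}.$$

## 3 Algorithm Development

Publishing one exact mismatch $s_i(p_0)-d_i$ is $\epsilon_0$-DP. If $\kappa$ were equal to one, all slopes would be known and this message would solve (1). For $\kappa>1$, the increments of $s_i$ along the price path must also be hidden.

Suppose each agent's remaining noise has size $\sigma$. The noises average out, so the price moves by only $O(\sigma/\sqrt N)$. Hiding the resulting supply increment with noise of size $\sigma$ costs $O(1/N)$ in zCDP. The agents can therefore halve $\sigma$ on the order of $N$ times.

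To implement this, agent $i$ draws a standard Brownian motion $B_i$ in $\mathbb R^m$ on an interval $[0,v]$. It subtracts $B_i(v)$ at the start and returns it in decreasing installments. The design parameters are two caps, $H>0$ and $\ell\in(0,\infty]$. Set

$$\eta=\frac\mu N,\qquad q=1-\frac1{2\kappa},\qquad n_0=\lceil N^{1/8}\rceil,\qquad n=\Big\lfloor\frac{\kappa HN}{7m(\kappa-1)^2}\Big\rfloor,$$

$$\theta_1=\theta N^{1/4},\qquad v=\theta^2N^{-1/4},\qquad v_k=vq^k,\qquad t_k=v-v_k .$$

Agent $i$ maintains $X_i(t)=B_i(t)+\int_0^tu_i$, where

$$u_i(t)=\frac{s_i(p_k)-s_i(p_{k-1})-a(p_k-p_{k-1})}{t_k-t_{k-1}},\qquad t_{k-1}<t\le t_k,\quad 1\le k\le n, \tag{3}$$

and $u_i=0$ after $t_n$. It also monitors

$$\Lambda_i(t)=\int_0^tu_i^TdX_i-\frac12\int_0^t\|u_i\|^2 .$$

As soon as $\int_0^t\|u_i\|^2$ reaches $H$ or $|\Lambda_i(t)|$ reaches $\ell$, the agent sets $u_i=0$ permanently, without announcing it. We call this a *cut-off*.

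---

**Algorithm 1.** Dual tracking with vanishing noise

Start from $p_{-n_0}=0$. In round $k$, agent $i$ publishes $y_{i,k}$. For $k<n$, all agents then set $p_{k+1}=p_k-\eta\sum_iy_{i,k}$.

1. *Warm-up* ($-n_0\le k<0$). Publish $y_{i,k}=s_i(p_k)-d_i+\zeta_{i,k}$, where the $\zeta_{i,k}$ are independent with density $\pi_1(x)\propto e^{-\|x\|/\theta_1}$.
2. *Tracking* ($0\le k<n$). Publish
$$y_{i,k}=s_i(p_0)-d_i-B_i(v)+a(p_k-p_0)+X_i(t_k). \tag{4}$$
3. *Settlement* ($k=n$). Publish (4) with $X_i(v)$ in place of $X_i(t_n)$. Output
$$w_i=d_i+y_{i,n}-\frac1N\sum_jy_{j,n}.$$

---

If no cut-off occurs, then

$$y_{i,k}=s_i(p_k)-d_i-\big(B_i(v)-B_i(t_k)\big)\quad(0\le k<n),\qquad y_{i,n}=s_i(p_n)-d_i. \tag{5}$$

## 4 Convergence Analysis

The message $y_{i,0}$ contains $B_i(v)$, so later noise is not independent of earlier messages. The next lemma controls this dependence.

Fix $i$ and condition on the private data of all other agents. Let $O=(y_{i,-n_0},\dots,y_{i,0})$. The transcript is then a function of $(O,X_i)$ that does not involve $F_i$. For each cost $F=F_i$, the drift $u_i=u^F$ and the process $\Lambda_i=\Lambda^F$ are nonanticipating functionals of $(O,X_i)$, including the cut-off.

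**Lemma 2.** *For large $N$, there are positive functions $G_F(O,x)$ with the following properties.*

*(a) For $\delta$-adjacent $F,F'$,*
$$|\ln G_F(O,x)-\ln G_{F'}(O,x')|\le\epsilon_0+o(1)+2\|x-x'\|/\theta .$$

*(b) The density of $O$ is the average of $G_F(O,x)$ over $x\sim\mathcal N(0,vI)$. With respect to Lebesgue measure times Wiener measure, the density of $(O,X_i)$ is*
$$e^{\Lambda^F(v)}\,G_F\Big(O,\ X_i(v)-\int_0^vu^F\Big).$$

*(c) Given $O$, we have $B_i(t)=W(t)+\int_0^t\psi^F$, where $W$ is a Brownian motion and $\psi^F$ is nonanticipating with $\|\psi^F\|\le2/\theta$.*

**Proof.** See Appendix A.2. ∎

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that either (i) $H$ is fixed and $\ell=\infty$, or (ii) $\ell<\infty$ is fixed and $H=\ell^2/(32\ln N)$. Then Algorithm 1 is exactly balanced, and for large $N$ it has accuracy*

$$\exp\Big(-\frac{HN}{30\,m(\kappa-1)^2}\Big).$$

**Proof.** Summing the outputs gives exact balance. For accuracy, consider first the *ideal run*, which uses the same randomness but ignores the caps. By (5), it satisfies $p_{k+1}=p_k-\eta(\nabla f(p_k)+e_k)$, where $e_k$ is the sum of the noises in round $k$. Let $\Delta_k=f(p_k)-f^*$. Smoothness gives

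$$\Delta_{k+1}\le\Delta_k-\tfrac\eta2\|\nabla f(p_k)\|^2+\tfrac\eta2\|e_k\|^2 .$$

Since $\|\nabla f(p_k)\|^2\ge2N\Delta_k/L$, it follows that

$$\Delta_{k+1}\le q\Delta_k-\tfrac\eta4\|\nabla f(p_k)\|^2+\tfrac\eta2\|e_k\|^2. \tag{6}$$

*Warm-up.* The variables $\zeta_{i,k}/\theta_1$ are centered and have all moments. By Rosenthal's and Markov's inequalities, with probability $1-O(N^{-3})$ we have $\|e_k\|^2\le N^{17/16}\theta_1^2$ for all $k<0$, and $\sum_i\|d_i\|\le N^4$. Then $\Delta_{-n_0}\le L\|\nabla f(0)\|^2/(2N)$ is polynomial in $N$, and (6) gives $\Delta_0=O(N^{9/16})$. Since $n=\Omega(N/\ln N)$,

$$\Delta_0/(\eta v)=O(N^{29/16})=o(Nn). \tag{7}$$

*Tracking.* The vectors $e_k/\sqrt{Nv_k}$, $0\le k<n$, are standard Gaussian with correlations $q^{|k-l|/2}$. Their joint covariance has norm at most $(1+\sqrt q)/(1-\sqrt q)\le8\kappa$. Gaussian concentration gives

$$\sum_{k=0}^{n-1}\|e_k\|^2/v_k\le2Nnm \tag{8}$$

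with probability $1-e^{-\Omega(n)}$. Divide (6) by $v_{k+1}=qv_k$ and sum:

$$\frac{\Delta_n}{v_n}+\frac\eta{4q}\sum_{k=0}^{n-1}\frac{\|\nabla f(p_k)\|^2}{v_k}\le\frac{\Delta_0}v+\frac\eta{2q}\sum_{k=0}^{n-1}\frac{\|e_k\|^2}{v_k}. \tag{9}$$

By (7)–(9), $\sum_k\|\nabla f(p_k)+e_k\|^2/v_k\le13Nnm$ for large $N$. We have $t_{k+1}-t_k=v_k/(2\kappa)$ and $b\mu=(\kappa-1)/(2\kappa)$. Hence (2) and (3) give, for every $i$,

$$\int_0^v\|u_i\|^2\le2\kappa b^2\eta^2\cdot13Nnm=\frac{13(\kappa-1)^2nm}{2\kappa N}<H. \tag{10}$$

*Cut-offs.* Consider now the actual run in case (ii). By Lemma 2(c),

$$\Big|\Lambda_i(t)-\int_0^tu_i^TdW\Big|\le\frac H2+\frac{2\sqrt{Hv}}\theta\le\frac\ell2$$

for large $N$. The stochastic integral has quadratic variation at most $H$. Thus $|\Lambda_i|$ reaches $\ell$ with probability at most $2e^{-\ell^2/(8H)}=2N^{-4}$. In case (i) it never does. The two runs agree until the first cut-off. By (10), with probability $1-O(N^{-3})$ there is no cut-off and (7)–(9) hold.

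*Error.* On this event, $\mathbf w$ is the orthogonal projection of $(s_i(p_n))_i$ onto the balance constraint, which contains $\mathbf w^*$. By (2) and (9),

$$\|\mathbf w-\mathbf w^*\|\le\sqrt{2\Delta_n/\mu}\le N^{O(1)}q^{n/2}\le N^{O(1)}\exp\Big(-\frac{HN}{28\,m(\kappa-1)^2}\Big).$$

The claim follows because $HN/\ln N\to\infty$. ∎

## 5 Differential Privacy Analysis

**Theorem 2.** *Algorithm 1 is $(\epsilon_0^2/2+2H+o(1))$-zCDP in case (i) of Theorem 1, and $(\epsilon_0+2\ell+o(1))$-DP in case (ii). Both bounds hold conditionally on the private data of all agents other than the one whose cost changes.*

**Proof.** Condition as in Lemma 2, and let $F,F'$ be $\delta$-adjacent.

In case (ii), the caps ensure $|\Lambda^F(v)|\le\ell$ and $\|\int_0^vu^F\|\le\sqrt{Hv}$ on every path, and likewise for $F'$. By Lemma 2(a) and (b), the logarithms of the two densities of $(O,X_i)$ differ by at most

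$$2\ell+\epsilon_0+o(1)+4\sqrt{Hv}/\theta=2\ell+\epsilon_0+o(1).$$

In case (i), Lemma 2(a) and (b) show that $O$ is $(\epsilon_0+o(1))$-DP. Given $O$, the process $X_i$ is a Brownian motion with drift $u^F+\psi^F$. On every path, the difference $\xi$ of the two drifts satisfies

$$\int_0^v\|\xi\|^2\le\Gamma:=\big(2\sqrt H+4\sqrt v/\theta\big)^2 .$$

By Girsanov's theorem, the conditional log-likelihood ratio under $F$ is $\int\xi^TdW+\frac12\int\|\xi\|^2$. Its exponential moment of order $\lambda-1$ is at most $e^{\lambda(\lambda-1)\Gamma/2}$. This stage is therefore zCDP with parameter $\Gamma/2=2H+o(1)$, and composition gives the claim.

The conditioning variables have the same law in both problems, so the unconditional bounds follow. ∎

**Corollary 1.** *For large $N$, Algorithm 1 is exactly balanced, uses $O(N)$ network summations, and achieves either of the following.*

*(a) For any $\rho>\epsilon_0^2/2$, it is $\rho$-zCDP with accuracy*
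$$\exp\Big(-\frac{(\rho-\epsilon_0^2/2)\,N}{90\,m(\kappa-1)^2}\Big).$$

*(b) For any $\epsilon>\epsilon_0$, it is $\epsilon$-DP with accuracy*
$$\exp\Big(-\frac{(\epsilon-\epsilon_0)^2N}{8640\,m(\kappa-1)^2\ln N}\Big).$$

**Proof.** Take $H=(\rho-\epsilon_0^2/2)/3$ for (a), and $\ell=(\epsilon-\epsilon_0)/3$ for (b). ∎

**Remark 2 (Local constraints).** Suppose the costs are only differentiable and $\mu$-strongly convex, and $w_i$ must lie in a public closed convex set. Assume that $f$ is still $(N/L)$-strongly convex and that some agents are unconstrained. Both conditions hold, for a suitable $L$, if a fixed fraction of the agents is unconstrained with uniformly smooth costs.

Lemma 1 then holds with $a=b=1/(2\mu)$; see Appendix A.1. Let every agent start from $s_i(p_n)$, and let the unconstrained agents subtract equal shares of $\sum_jy_{j,n}$. This multiplies the error by at most $1+\sqrt N$. The proofs above give the same privacy and accuracy bounds, with $\kappa-1$ replaced by $\kappa$ in $n$ and in the exponents. Local constraints always hold, and balance is exact with probability at least $1-N^{-2}$.

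## 6 Fundamental Limits

**Theorem 3.** *Let Assumptions 1 and 2 hold. For every $\rho>0$ there is a finite $C_\rho$, depending only on $\rho$, such that the following holds. If*

$$r>\frac{C_\rho\,\rho}{(\kappa-1)^2},$$

*then for all large $N$ no $\rho$-zCDP algorithm has accuracy $e^{-rN}$, even without exact balance. For $\rho\le1$, $C_\rho$ is an absolute constant.*

The proof builds a test of one agent's slope. From a hypothesized slope and the final allocation, an attacker can infer that agent's demand. If the hypothesis is correct, the inferred demand cannot help to predict the next message of another agent. If it is wrong, the inferred demand contains a small multiple of the other demands, and it does help. We show that this evidence accumulates over all scales of accuracy.

In Sections 6.1–6.3, suppose that $\rho$-zCDP algorithms with accuracy $e^{-rN}$ exist for infinitely many $N$. Limits are taken along these $N$.

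### 6.1 Hard Instances

Let $\mathcal F_t$ be generated by the first $t$ messages, $t\le\infty$. An *$i$-statistic* is a function of the transcript and the private data of the agents $j\ne i$.

**Lemma 3.** *Given $\mathcal F_t$, the private data of the agents are independent. At each step, only the speaker's conditional law changes. If two adjacent problems differ in $F_i$, the conditional laws for $j\ne i$ are the same in both. For a private algorithm, the likelihood ratio for $i$-statistics equals that of the transcript.*

**Proof.** See Appendix A.3. ∎

Translate coordinates so that $\mathbb Ed_j=0$. In problem $\mathcal P_0$, every cost is $\frac L2\|w\|^2$. Problem $\mathcal P_i$ replaces the $i$th cost by

$$\frac L2\|w\|^2-\int_0^{w^{(1)}}\max\big\{-\delta,\ \min\{\delta,(L-\mu)x\}\big\}\,dx,$$

where $w^{(1)}$ is the first coordinate. This problem satisfies Assumption 1 and is $\delta$-adjacent to $\mathcal P_0$. Write $\mathbb P_0,\mathbb P_i$ for the two laws, and let $\chi^2=e^{2\rho}-1$. The bound $D_2\le2\rho$, Lemma 3 and the Cauchy–Schwarz inequality give, for every $i$-statistic $Z$,

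$$|\mathbb E_0Z-\mathbb E_iZ|\le\chi\,(\mathbb E_iZ^2)^{1/2},\qquad \mathbb E_0|Z|\le e^\rho(\mathbb E_iZ^2)^{1/2}. \tag{11}$$

In the rest of this proof, $d_j$ and $w_j$ denote first coordinates. Put

$$\gamma=\frac{\kappa-1}{N+\kappa-1},\qquad Y_i=\sum_{j\ne i}d_j .$$

Fix any $l\ne i$. In $\mathcal P_0$ we have $Nw_l^*=\sum_jd_j$. In $\mathcal P_i$ we have $Nw_l^*=(1-\gamma)\sum_jd_j$ whenever $|\sum_jd_j|/N\le\delta/(\kappa(L-\mu))$. By the fourth moment assumption, this condition fails with probability $O(N^{-2})$.

Define the $i$-statistic $\hat U_i=Nw_l-(1-\gamma)Y_i$, and let

$$U_i=\begin{cases}d_i+\gamma Y_i&\text{under }\mathbb P_0,\\ (1-\gamma)d_i&\text{under }\mathbb P_i.\end{cases}$$

Under either law,

$$|\hat U_i-U_i|\le Ne^{-rN}\quad\text{with probability }1-O(N^{-2}). \tag{12}$$

### 6.2 Scales of the Posterior Distributions

We measure spread with a monotone kernel of bounded spectrum:

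$$K(y)=\frac1{\ln2}\int_{|y|}^\infty\frac{\sin^4x}{x^3}\,dx,\qquad g=1-K .$$

**Lemma 4.** *There is a symmetric random variable $\omega\in[-4,4]$ with $K(y)=\mathbb E_\omega e^{\imath\omega y}$. The function $g$ increases with $|y|$, and $g(y)\le\min\{y^2,1\}$ and $0\le K(y)\le y^{-2}$. For an absolute constant $C_0\ge1$, we have $1-\cos(xy)\le C_0g(y)$ whenever $|x|\le4$. For each $R$ there is $c(R)>0$ with $g(y)-g(y/2)\ge c(R)y^2$ on $|y|\le R$.*

**Proof.** See Appendix A.4. ∎

Let $\nu_{j,t}$ be the law of $d_j$ given $\mathcal F_t$ under $\mathbb P_0$, and let $\varphi_{j,t}$ be its characteristic function. Put

$$\Phi_t=\prod_j\varphi_{j,t},\qquad \Phi_t^{-i}=\prod_{j\ne i}\varphi_{j,t}.$$

These are functions of the messages and are $\mathbb P_0$-martingales. They are also defined $\mathbb P_i$-almost surely, because the transcript laws are equivalent.

Let $\bar k=\lfloor rN\rfloor$ and $\lambda_k=\lambda_02^k$ for $0\le k\le\bar k$. Define

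$$x_j(k,t)=1-\mathbb E_\omega|\varphi_{j,t}(\lambda_k\omega)|^2,\qquad V(k,t)=1-\mathbb E_\omega|\Phi_t(\gamma\lambda_k\omega)|^2 .$$

Let $D_j$ be the difference of two independent draws from $\nu_{j,t}$, independently over $j$. Then $x_j(k,t)=\mathbb Eg(\lambda_kD_j)$ and $V(k,t)=\mathbb Eg(\gamma\lambda_k\sum_jD_j)$. Both lie in $[0,1]$, increase with $k$, and are $\mathbb P_0$-supermartingales in $t$. Since demands have a density, we can fix $\lambda_0$ with $x_j(0,0)\ge1/2$. Note that

$$\lambda_{\bar k}Ne^{-rN}\to0. \tag{13}$$

Call agent $j$ *sharp* at $(k,t)$ if $x_j(k,t)\le1/(2C_0)$. By Lemma 4, a sharp agent satisfies

$$|\varphi_{j,t}(\lambda_kx)|^2\ge1/2\qquad\text{for all }|x|\le4. \tag{14}$$

Put $c_0=1/(16C_0)$. If $\sum_jx_j(k,t)\le2c_0N$, then at least $3N/4$ agents are sharp. Define the stopping times

$$\tau_k=\inf\Big\{t:\ \sum_jx_j(k,t)\le c_0N\Big\},\qquad 1\le\tau_0\le\tau_1\le\cdots\le\tau_{\bar k}.$$

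Only one summand changes per step, so $\sum_jx_j(k,\tau_k)\ge c_0N-1$ when $\tau_k$ is finite. Finally, define $\vartheta$ by $e^{\max\{\rho,1\}}(2\vartheta)^{1/4}=1/16$.

**Lemma 5.** *The following hold under $\mathbb P_0$.*

*(a) $\mathbb P_0(\tau_{\bar k}<\infty)\to1$ and $\mathbb E_0V(\bar k,\infty)\to0$.*

*(b) With probability $1-o(1)$, $\sum_jx_j(k,t)\le2c_0N$ for all $k\le\bar k$ and $t\ge\tau_k$.*

*(c) The event that $V(k,\tau_k)>1-\vartheta$ for some finite $\tau_k$ has probability at most $1/6+o(1)$.*

*(d) There is $c_1>0$, depending only on $\vartheta$, such that for large $N$, if $k\ge1$, $\tau_k<\infty$ and $V(k,\tau_k)\le1-\vartheta$, then*
$$J_k:=V(k,\tau_k)-V(k-1,\tau_k)\ge c_1\gamma^2N .$$

**Proof.** (a) Given $\mathcal F_\infty$, resample the private data of a set $I$ of agents that omits some agent $l$. By Lemma 3, this preserves the joint law of transcript and data. It also leaves $w_l$ unchanged. Accuracy before and after resampling gives $|\sum_{j\in I}D_j|\le2Ne^{-rN}$ with probability at least $1-2N^{-2}$.

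Apply this to singletons and to $I=\{2,\dots,N\}$. By (13), both $\mathbb E_0x_j(\bar k,\infty)$ and $\mathbb E_0V(\bar k,\infty)$ are $o(1)$. Markov's inequality and martingale convergence then give $\mathbb P_0(\tau_{\bar k}<\infty)\to1$.

(b) Only one factor of $\prod_j(1+x_j(k,t))$ changes per step, so the product is a supermartingale. It is at most $e^{c_0N}$ at $\tau_k$, and it is always at least $2^{\sum_jx_j(k,t)}$. The maximal inequality bounds the failure probability by $(\bar k+1)(e/4)^{c_0N}$.

(c) Let $E$ be the event. On $E$, let $k$ be the first index in question and $\tau=\tau_k$. Consider the $i$-statistic

$$T_i=\mathbf 1\{E,\ i\text{ is sharp at }(k,\tau)\}\int K\big(\lambda_k(\hat U_i-\gamma Y_i-x)\big)\,\nu_{i,\tau}(dx)\ \in[0,1].$$

By (12) and (13), replacing $\hat U_i$ by $U_i$ changes its expectation by $o(1)$ under either law.

Under $\mathbb P_0$ we have $U_i-\gamma Y_i=d_i$. The integral then has conditional mean $1-x_i(k,\tau)$, which is at least $1/2$ for a sharp agent. Hence

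$$\frac1N\sum_i\mathbb E_0T_i\ge\frac38\,\mathbb P_0(E)-o(1).$$

Under $\mathbb P_i$, condition on $\mathcal F_\tau$ and the private data of $i$. Then $U_i$ is fixed and $Y_i$ has characteristic function $\Phi_\tau^{-i}$. When the indicator is one, (14) bounds the conditional mean of the integral by

$$\mathbb E_\omega|\Phi_\tau^{-i}(\gamma\lambda_k\omega)|\le\sqrt{2(1-V(k,\tau))}\le\sqrt{2\vartheta}.$$

Now (11) gives $\frac38\mathbb P_0(E)\le e^\rho(2\vartheta)^{1/4}+o(1)\le\frac1{16}+o(1)$.

(d) Work with the posterior laws at $\tau_k$. Put $D=\sum_jD_j$ and $R=\sqrt{2/\vartheta}$. Since $\mathbb EK(\gamma\lambda_kD)\ge\vartheta$ and $K(y)\le y^{-2}$, we have $\mathbb P(|\gamma\lambda_kD|\le R)\ge\vartheta/2$.

We use Esseen's concentration inequality (Petrov, 1975, Chapter III). For independent $\xi_j$ with symmetrizations $\tilde\xi_j$, and any $z\ge1$,

$$\sup_x\mathbb P\Big(x\le\sum_j\xi_j\le x+z\Big)\le Cz\Big(\sum_j\mathbb E\min\{\tilde\xi_j^2,1\}\Big)^{-1/2},$$

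with $C$ absolute. Take $\xi_j=\lambda_kd_j$ under the posterior. The sum on the right is at least $\sum_jx_j(k,\tau_k)\ge c_0N-1$. Thus, for some $c=c(\vartheta)>0$ and large $N$, we have $\mathbb P(|\lambda_kD|\le c\sqrt N)\le\vartheta/4$.

It follows that $c\gamma\sqrt N\le|\gamma\lambda_kD|\le R$ with probability at least $\vartheta/4$. Lemma 4 gives $J_k\ge c(R)c^2\gamma^2N\vartheta/4$. ∎

For $t>\tau_0$, let $k_t=\max\{k\le\bar k:\tau_k<t\}$. This index is $\mathcal F_{t-1}$-measurable. Define

$$\beta_t=\mathbb E_\omega\mathbb E_0\big[\,|(\Phi_t-\Phi_{t-1})(\gamma\lambda_{k_t}\omega)|^2\mid\mathcal F_{t-1}\big]=\mathbb E_0\big[V(k_t,t-1)-V(k_t,t)\mid\mathcal F_{t-1}\big],$$

and $\beta_t=0$ for $t\le\tau_0$. Thus $0\le\beta_t\le1$. Set

$$A=1+512\chi^2,\qquad Q=\min\Big\{\sum_t\beta_t,\ A\Big\}.$$

**Lemma 6.** $\ \mathbb E_0Q\ge\frac3{16}\min\{c_1r(\kappa-1)^2,\ A\}-o(1)$.

**Proof.** Let $S$ be the first time at which $\sum_{s\le t}\beta_s\ge A$. For finite $t'>\tau_0$, telescoping gives

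$$\sum_{\tau_0<t\le t'}\big(V(k_t,t-1)-V(k_t,t)\big)=V(0,\tau_0)+\sum_{k=1}^{k_{t'}}J_k-V(k_{t'},t'),$$

where every $J_k$ is nonnegative. By Lemma 5, for large $N$ there is an event $E'$ of probability at least $3/4$ on which $\tau_{\bar k}<\infty$ and all $J_k\ge c_1\gamma^2N$.

Take $t'=\min\{S,t''\}$, take expectations, and let $t''\to\infty$. The sums are at least $-1$, so Fatou's lemma yields

$$\mathbb E_0\sum_{t\le S}\beta_t\ge c_1\bar k\gamma^2N\,\mathbb P_0(E',\,S=\infty)-\mathbb P_0(S<\infty)-\mathbb E_0V(\bar k,\infty).$$

The left side is at most $\mathbb E_0Q+\mathbb P_0(S<\infty)$. Also $A\,\mathbb P_0(S<\infty)\le\mathbb E_0Q$ and $A\ge1$. Therefore

$$\min\{c_1\bar k\gamma^2N,\ A\}\,\mathbb P_0(E')\le4\,\mathbb E_0Q+o(1).$$

Finally, $\bar k\gamma^2N\to r(\kappa-1)^2$. ∎

### 6.3 Testing the Slope

**Proof of Theorem 3.** Choose predictable weights $h_t\in[0,1]$ with $\sum_th_t\beta_t=Q$, by keeping full weight until the sum reaches $A$. Let $I_{i,t}$ indicate that $t>\tau_0$, that the speaker at step $t$ is not $i$, and that $i$ is sharp at $(k_t,t-1)$.

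Define $\beta_t^i$ like $\beta_t$, with $\Phi^{-i}$ in place of $\Phi$. If $I_{i,t}=1$, then $\Phi_t-\Phi_{t-1}=\varphi_{i,t-1}(\Phi_t^{-i}-\Phi_{t-1}^{-i})$. By (14),

$$\beta_t\le\beta_t^i\le2\beta_t. \tag{15}$$

The test statistic is $Z_i(\hat U_i)$, where

$$Z_i(u)=\operatorname{Re}\sum_{k=0}^{\bar k}\mathbb E_\omega\big[e^{-\imath\lambda_k\omega u}M_k(\omega)\big],$$

$$M_k(x)=\sum_{t:\,k_t=k}h_tI_{i,t}\,\varphi_{i,t-1}(\lambda_kx)\,\big(\Phi_t^{-i}-\Phi_{t-1}^{-i}\big)(\gamma\lambda_kx).$$

*Step 1: replacing $\hat U_i$ by $U_i$.* Give $M=(M_k)_k$ the Hilbert norm $\|M\|^2=\sum_k\mathbb E_\omega|M_k(\omega)|^2$. By Lemma 3, a message of an agent other than $i$ has the same conditional law under $\mathbb P_0$ and $\mathbb P_i$. The partial sums defining $M$ therefore form a martingale under both laws. Its increments have norm at most $2$, and by (15) its predictable quadratic variation is at most $2A$.

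The Burkholder–Rosenthal inequality in Hilbert space (Pinelis, 1994) bounds the $L^8$ norm of a martingale by a constant times the sum of the $L^8$ norms of its largest increment and of the square root of its predictable variation. Hence the partial sums converge in $L^8$, and $\mathbb E\|M\|^8=O(1)$ under both laws.

The function $Z_i$ is bounded by $\sqrt{\bar k+1}\,\|M\|$ and is $8\lambda_{\bar k}\|M\|$-Lipschitz. By (12), (13) and Hölder's inequality, under both laws,

$$\|Z_i(\hat U_i)-Z_i(U_i)\|_{L^2}\le o(1)+O\big(N^{1/2}(N^{-2})^{3/8}\big)=o(1). \tag{16}$$

The same bound on $Z_i$ justifies the termwise expectations below.

*Step 2: the correct slope.* Under $\mathbb P_i$, the variable $U_i$ is a function of the private data of $i$. Adjoin these data to the filtration. By Lemma 3, the terms of $Z_i(U_i)$ remain martingale differences. By Jensen's inequality and (15), their conditional variances are at most $2h_t\beta_t$. Thus

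$$\mathbb E_iZ_i(U_i)=0,\qquad \mathbb E_iZ_i(U_i)^2\le2\,\mathbb E_iQ. \tag{17}$$

*Step 3: the wrong slope.* Under $\mathbb P_0$ we have $U_i=d_i+\gamma Y_i$, so

$$\mathbb E_0[e^{-\imath xU_i}\mid\mathcal F_t]=\overline{\varphi_{i,t}(x)\,\Phi_t^{-i}(\gamma x)} .$$

If $I_{i,t}=1$, then $\varphi_{i,t}=\varphi_{i,t-1}$. Given $\mathcal F_{t-1}$, the term of $Z_i(U_i)$ at step $t$ therefore has mean

$$h_tI_{i,t}\,\mathbb E_\omega\Big[|\varphi_{i,t-1}(\lambda_{k_t}\omega)|^2\ \mathbb E_0\big[\,|(\Phi_t^{-i}-\Phi_{t-1}^{-i})(\gamma\lambda_{k_t}\omega)|^2\mid\mathcal F_{t-1}\big]\Big].$$

By (14) and (15), this is at least $\frac12h_tI_{i,t}\beta_t$. On the event of Lemma 5(b), $\sum_iI_{i,t}\ge3N/4-1$ for every $t>\tau_0$. Averaging over agents, we find an $i$ with

$$\mathbb E_0Z_i(U_i)\ge\tfrac13\,\mathbb E_0Q-o(1). \tag{18}$$

*Step 4: applying privacy.* Apply (11) to the $i$-statistic $Z_i(\hat U_i)$. By (16)–(18),

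$$(\mathbb E_0Q)^2\le18\chi^2\,\mathbb E_iQ+o(1).$$

We have $\mathbb E_iQ\le A$. Applying (11) to $Q$ also gives $\mathbb E_iQ\le\mathbb E_0Q+\chi\sqrt{A\,\mathbb E_iQ}$, and hence $\mathbb E_iQ\le2\,\mathbb E_0Q+A\chi^2$. Any limit point $\bar Q$ of $\mathbb E_0Q$ thus satisfies

$$\bar Q^2\le18A\chi^2,\qquad \bar Q^2\le36\chi^2\bar Q+18A\chi^4 .$$

Since $A>512\chi^2$, the first inequality gives $\bar Q<3A/16$. Lemma 6 and the second inequality then give

$$\tfrac3{16}\,c_1r(\kappa-1)^2\le\bar Q\le\big(36+\sqrt{18A}\big)\chi^2 .$$

As $\chi^2\le2\rho e^{2\rho}$, we conclude that $r\le C_\rho\rho/(\kappa-1)^2$. For $\rho\le1$, the constants $\vartheta$ and $c_1$ are absolute and $A$ is bounded. ∎

### 6.4 The Optimal Exponent and the Threshold

**Corollary 2.** *Let $\mathcal E_N$ be the infimum of the accuracies of private algorithms, with or without exact balance. There are absolute constants $c,C>0$ such that the following hold for large $N$.*

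*(a) Under $\rho$-zCDP with $\epsilon_0^2\le\rho\le1$,*
$$\frac{c\,\rho N}{m(\kappa-1)^2}\le\ln\frac1{\mathcal E_N}\le\frac{C\rho N}{(\kappa-1)^2}.$$

*(b) Under $\epsilon$-DP with $2\epsilon_0\le\epsilon\le1$,*
$$\frac{c\,\epsilon^2N}{m(\kappa-1)^2\ln N}\le\ln\frac1{\mathcal E_N}\le\frac{C\epsilon^2N}{(\kappa-1)^2}.$$

*Moreover, for every fixed finite budget and all large $N$, no private algorithm converges almost surely to $\mathbf w^*$ on every problem.*

**Proof.** Combine Corollary 1 with Theorem 3, using $\rho=\epsilon^2/2$ for pure DP. ∎

The condition $\epsilon>\epsilon_0$ in Corollary 1 marks a real transition.

**Theorem 4.** *Let $\pi(x)\propto e^{-\|x\|/\theta}$ and $\epsilon<\epsilon_0$. There is $c>0$, independent of $N$, such that for large $N$ no exactly balanced $\epsilon$-DP algorithm has accuracy $c$.*

**Proof.** Let all costs be $\frac\mu2\|w\|^2$. Form an adjacent problem by subtracting $\mu z^Tw$ from $F_1$, where $\|z\|=\delta/\mu$. As $N\to\infty$, the optimal $w_1^*$ tends in probability to $0$ in the first problem and to $z$ in the second.

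By exact balance, $w_1-d_1=-\sum_{j\ne1}(w_j-d_j)$ is a $1$-statistic. Suppose accuracy $c$ is attained for infinitely many $N$. Use Lemma 3 to apply $\epsilon$-DP to the event $\|w_1-d_1-z\|\le\sqrt c+2c$. Letting $N\to\infty$ gives

$$\mathbb P(\|d_1\|\le\sqrt c)\le e^\epsilon\,\mathbb P(\|d_1+z\|\le\sqrt c+4c).$$

As $c\to0$, the ratio of the two probabilities tends to $\pi(0)/\pi(z)=e^{\epsilon_0}>e^\epsilon$. The inequality therefore fails for small $c$. ∎

## 7 Conclusion and Future Work

When local demands are sufficiently uncertain to the eavesdropper, private resource allocation can be exactly balanced and exponentially accurate. It cannot be exact in large networks. Each further digit of accuracy costs on the order of $(\kappa-1)^2/N$ in concentrated privacy, and no interactive algorithm avoids this cost.

Two gaps remain in the exponent: the factor $\ln N$ under pure DP, and the dependence on $m$. The results are also asymptotic and the constants are not optimized, so they give no useful guarantee for small systems such as the 14-bus benchmark.

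## A Appendix

### A.1 Proof of Lemma 1

By Fenchel duality, $F_i^*$ is $(1/L)$-strongly convex and $(1/\mu)$-smooth. This gives the claims about $f$. The Jacobian of the Lipschitz map $s_i$ is almost everywhere symmetric with spectrum in $[a-b,a+b]$, which gives the first inequality in (2). At the optimal price $p^*$, smoothness implies

$$F_i^*(p)-F_i^*(p^*)-(p-p^*)^Tw_i^*\ge\tfrac\mu2\|s_i(p)-w_i^*\|^2 .$$

Summing over $i$ gives the second inequality.

For $w=s_i(p)$ and $w'=s_i'(p)$, the optimality conditions give $(\nabla F_i(w)-\nabla F_i'(w'))^T(w-w')\le0$. Hence $\mu\|w-w'\|^2\le\delta\|w-w'\|$.

In the setting of Remark 2, strong convexity of $f$ is assumed. The other arguments are unchanged, with the spectrum in $[0,1/\mu]$. ∎

### A.2 Proof of Lemma 2

Drop the index $i$. Given $B(v)=x$, the map from $(d,\zeta_{-n_0},\dots,\zeta_{-1})$ to $O$ is a composition of triangular shifts and a reflection. It therefore preserves Lebesgue measure. Its inverse is $d=s(p_0)-y_0-x$ and $\zeta_k=y_k-s(p_k)+d$, where the prices are functions of $O$. Thus $(O,B)$ has density $G_F(O,B(v))$ with respect to Lebesgue measure times Wiener measure, where

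$$G_F(O,x)=\pi\big(s(p_0)-y_0-x\big)\prod_{k<0}\pi_1\big(y_k-s(p_k)+s(p_0)-y_0-x\big).$$

For large $N$, the function $\ln G_F$ is Lipschitz in $x$ with constant $1/\theta+n_0/\theta_1\le2/\theta$. By Lemma 1, replacing $F$ by $F'$ changes it by at most $\epsilon_0+2n_0\delta/(\mu\theta_1)=\epsilon_0+o(1)$. This proves (a) and the first part of (b).

For fixed $O$, the map $B\mapsto X$ has the inverse $X\mapsto X-\int u^F$. Since $\int\|u^F\|^2\le H$, Girsanov's theorem shows that it sends Wiener measure to the measure with density $e^{\Lambda^F(v)}$. This proves the rest of (b).

Let $G_t$ be the convolution of $G_F(O,\cdot)$ with $\mathcal N(0,(v-t)I)$. Given $O$, the density process of $B$ is proportional to $G_t(B(t))$. Girsanov's theorem gives the drift $\psi^F(t)=\nabla\ln G_t(B(t))$. Convolution preserves the Lipschitz bound on the logarithm, so $\|\psi^F\|\le2/\theta$. ∎

### A.3 Proof of Lemma 3

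We use induction on $t$. Given $\mathcal F_{t-1}$, the private data have a product law, and the next message is a function of the speaker's data alone. Conditioning on it preserves the product form and changes only the speaker's factor. The new factor is determined by the old factor, the messages and the speaker's rule. For $j\ne i$ these are the same in both problems. Martingale convergence extends the statements to $t=\infty$.

In both problems, the data of the agents $j\ne i$ are thus generated from the transcript by the same kernel. Adjoining them does not change the likelihood ratio. ∎

### A.4 Proof of Lemma 4

We use $\int_0^\infty x^{-3}\sin^4x\,dx=\ln2$. Let $\varrho$ be the density of the sum of four independent uniform variables on $[-1,1]$. It is even, unimodal, twice continuously differentiable and supported on $[-4,4]$. Its characteristic function is $(\sin x/x)^4$. Integration by parts gives

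$$\frac{\sin^4x}{x^3}=-\int\varrho'(z)\sin(zx)\,dz,\qquad\text{so}\qquad g(y)=\int(1-\cos zy)\,\frac{-\varrho'(z)}{z\ln2}\,dz .$$

The weight $-\varrho'(z)/(z\ln2)$ is nonnegative and bounded. Letting $y\to\infty$ shows that it integrates to one. It is the density of $\omega$.

The upper bounds on $g$ and $K$ follow from $\sin^4x\le\min\{x^4,1\}$. The functions $g(y)/y^2$ and $(g(y)-g(y/2))/y^2$ are positive and continuous, with positive limits at zero. This gives the constant $c(R)$. Together with monotonicity, it also gives $g(y)\ge c\min\{y^2,1\}$ for an absolute $c>0$. Finally, $1-\cos(xy)\le8\min\{y^2,1\}$ for $|x|\le4$, which gives $C_0$. ∎
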